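# Coordinate changes in high-dimensional linear programs with a constraint oracle: lower bounds and nearly matching methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In huge-scale applications of mirror descent with functional constraints, the main cost is recomputing the constraints after a coordinate of the current point changes. We study how many such changes are necessary. Let a linear program have $n$ variables, $m$ constraints with $s$-sparse rows of norm at most one, and a solution of norm at most one. Switching mirror descent reaches accuracy $\varepsilon$ with $O(s/\varepsilon^2)$ changes. Suppose that $n\gtrsim\varepsilon^{-2}\ln n$ and that $m\ge 3n$ is polynomial in $n$. If the oracle returns an arbitrary violated constraint, we show that the optimal number of changes for randomized methods is $\sqrt s/\varepsilon^2$, up to logarithmic factors. If it returns a most violated constraint, and also $n\ge\min\{s\varepsilon^{-2},\varepsilon^{-18}\}$, the optimal number is $\min\{\sqrt s/\varepsilon^2,\sqrt n/\varepsilon\}$, up to logarithmic factors. The lower bounds concern coordinate changes, not arithmetic operations.

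**Keywords:** mirror descent, constrained optimization, huge-scale problems, lower bounds, sparsity, randomization.

## 1. Introduction

The complexity theory of [1] counts oracle calls. In high dimension, a nonsmooth convex problem requires of order $\varepsilon^{-2}$ calls. The switching mirror descent of Bayandina, Gasnikov, Gasnikova and Matsievsky [2] attains this order in the presence of functional constraints.

In the applications considered in [2], however, calls have different prices. Following [3, 4], one stores the values of all constraints in a tree and updates it whenever a coordinate changes. If each column of the constraint matrix has at most $s_m$ nonzero entries, one change costs $O(s_m\log m)$ operations. Both final estimates of [2], its formulas (9) and (10), are this price multiplied by a number of changes. The second estimate uses a randomized subgradient with two nonzero components. For rows with $s$ nonzero entries of comparable size, both numbers are of order $s/\varepsilon^2$, and it is observed in [2] that randomization then brings no gain.

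The present paper shows how far this number can be reduced. For polynomially many constraints, a different randomization replaces $s$ by $\sqrt s$, up to logarithms. In high dimension this is optimal if the oracle supplies an arbitrary violated constraint, which is all that the switching scheme needs. For exponentially many constraints, the order $s/\varepsilon^2$ itself is optimal for this oracle. The tree also supplies a *most* violated constraint. For linear programs of sufficiently high dimension with dense rows, we show that this information saves a further factor $1/\varepsilon$, and no more, up to logarithms.

Section 2 describes the model and proves the lower bounds. Sections 3 and 4 give methods for the two oracles. Section 5 combines the bounds, compares them with earlier work and states the range that remains open.

## 2. Lower bounds on the number of coordinate changes

Consider the problem
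$$f(x)=\phi_0(A_0^Tx)\to\min_{x\in\mathbb R^n},\qquad g_l(x)=\phi_l(A_l^Tx)\le0,\quad l=1,\dots,m. \tag{1}$$
Sign constraints, if present, are included among the $g_l$. The scalar functions $\phi_l$ are convex and 1-Lipschitz. We assume that, for some solution $x_*$,
$$\|A_l\|_2\le1,\qquad\|A_l\|_1\le\sqrt s\quad(l=0,\dots,m),\qquad\|x_*\|_2\le1. \tag{2}$$
The second condition follows from the first if $A_l$ has at most $s$ nonzero entries. A general Lipschitz constant $M$ and radius $R$ are covered by replacing $\varepsilon$ with $\varepsilon/(MR)$.

Put $f_*=f(x_*)$. A point $x$ is an *$\varepsilon$-solution* if $f(x)\le f_*+\varepsilon$ and $g_l(x)\le\varepsilon$ for all $l$. Throughout, $0<\varepsilon\le1/8$ and $0<\sigma\le1/2$.

A method knows $f$ and the parameters. It maintains a point $y\in\mathbb R^n$, initially zero, whose final position is its answer. Changing one coordinate of $y$ costs one unit. Other computations, random numbers and oracle calls at $y$ are free. We consider two oracles.

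- A *violation oracle* returns some constraint $g_l$ with $g_l(y)>\varepsilon$, or reports that there is none.
- A *maximum oracle* returns a constraint with the largest value $g_l(y)$.

In both cases the returned constraint becomes completely known. A maximum oracle can serve as a violation oracle.

**Theorem 1.** *Let $q,s,n$ be integers with $1\le q\le s/100$, $s\le n$ and $n\ge2q\varepsilon^{-2}\ln(16n)$. Consider problems (1), (2) with $f=0$ and at most $(2n)^q+n$ affine constraints, each involving at most $s$ variables. Suppose that a randomized method makes at most $T$ changes and finds an $\varepsilon$-solution of every such problem with probability at least $1/2$.*

*(a) Whatever the oracle,*
$$T\ge\frac1{30}\min\left\{\frac{\sqrt{qs}}{\varepsilon^2},\frac{\sqrt{qn}}{\varepsilon}\right\}.$$

*(b) For the violation oracle that returns the first constraint in the list with $g_l(y)>\varepsilon$,*
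$$T\ge\frac{\sqrt{qs}}{170\,\varepsilon^2}.$$

**Proof.** Both constructions begin with the constraints
$$q^{-1/2}\sum_{i\in S}\pm x_i-2\varepsilon\le0 \tag{3}$$
for all sets $S$ of size $q$ and all choices of signs. There are at most $(2n)^q$ of them, and they hold if $\|x\|_\infty\le2\varepsilon/\sqrt q$.

Call $x$ *flat* if it violates none of them by more than $\varepsilon$. By averaging over subsets, a flat point satisfies
$$\sum_{i\in S}|x_i|\le3\varepsilon\max\{q,|S|\}/\sqrt q\qquad\text{for every }S.$$
Let $v$ have $b>36q$ nonzero entries, each equal to $\pm b^{-1/2}$. If flat points $x,x'$ differ in $k$ coordinates of the support of $v$, then $|\langle v,x-x'\rangle|\le6\varepsilon\max\{q,k\}/\sqrt{qb}$. Since $q<\sqrt{qb}/6$,
$$|\langle v,x-x'\rangle|\ge\varepsilon\quad\Longrightarrow\quad k\ge\sqrt{qb}/6. \tag{4}$$
Put $K=\lfloor1/(4\varepsilon^2)\rfloor$. Then $16\le K\le n$ and $K\ge1/(5\varepsilon^2)$.

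(a) Take $K$ disjoint blocks of $b=\min\{s,\lfloor n/K\rfloor\}>36q$ coordinates. Let $v_j$ be $b^{-1/2}$ times the indicator of block $j$, and add the constraints $2\varepsilon-\langle v_j,x\rangle\le0$. The point $2\varepsilon\sum_jv_j$ is feasible and has norm at most one.

By (4) with $x'=0$, every $\varepsilon$-solution has at least $\sqrt{qb}/6$ nonzero coordinates in each block. Since $b\ge\min\{s,n\varepsilon^2\}$, the bound follows.

(b) Let $b$ be the largest power of two not exceeding $s$, so $b>s/2\ge50q$. Put
$$r=\max\left\{1,\left\lfloor\frac{b}{2q\ln(16n)}\right\rfloor\right\}.$$
Take $\lceil K/r\rceil$ disjoint blocks of size $b$. They occupy at most $\max\{b,2Kb/r\}\le n$ coordinates. Place at most $r$ distinct rows of a normalized Hadamard matrix in each block, obtaining orthonormal vectors $v_1,\dots,v_K$. After (3), list the constraints
$$2\varepsilon-\omega_j\langle v_j,x\rangle\le0,\qquad j=1,\dots,K, \tag{5}$$
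where the $\omega_j$ are independent uniform signs.

The point $x_*=2\varepsilon\sum_j\omega_jv_j$ satisfies (5) and has norm at most one. Each of its coordinates is $2\varepsilon/\sqrt b$ times a sum of at most $r$ independent signs. If $r=1$, then $\|x_*\|_\infty\le2\varepsilon/\sqrt q$. If $r>1$, Hoeffding's inequality shows that this fails with probability at most $2ne^{-b/(2qr)}\le1/8$. Thus the problem belongs to our class with probability at least $7/8$.

Fix the random numbers of the method and count its answer as a last query. Let $p_j$ be the first flat query that violates none of the first $j-1$ constraints (5) by more than $\varepsilon$. Earlier oracle answers do not involve $\omega_j,\dots,\omega_K$. Hence the existence and the position of $p_j$ are determined by $\omega_1,\dots,\omega_{j-1}$.

Call $j$ *costly* if $p_j$ does not exist or $\omega_j\langle v_j,p_j\rangle\le0$. Given the earlier signs, this has probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $K/4$ indices are costly with probability at least $1-e^{-K/8}\ge3/4$.

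If the method succeeds, then $p_1,\dots,p_{K+1}$ all exist and occur in this order. For a costly $j$ we have $\omega_j\langle v_j,p_{j+1}-p_j\rangle\ge\varepsilon$. By (4), at least $\sqrt{qb}/6$ changes separate these two queries.

Consequently, if $T<K\sqrt{qb}/24$, then with probability at least $5/8$ the problem belongs to our class and the method fails. This contradicts the assumption. □

## 3. Mirror descent with random rounding

We run Euclidean switching mirror descent on an auxiliary point $x^k$ and show the oracle only a rounding $y^k$. Independent rounding errors of size $h$ move a fixed constraint by about $h\|A_l\|_2$, rather than $h\|A_l\|_1$. This is the source of the gain.

The difficulty is that the trajectory depends on these errors and can oscillate across rounding thresholds. We therefore redraw the thresholds of coordinates that cross them too often.

Put
$$\Lambda=\ln\frac{4(m+1)}\sigma,\qquad\eta=\frac\varepsilon{408},\qquad h=\frac\eta{\sqrt\Lambda},\qquad N=\left\lceil\frac{816}{\varepsilon^2}\right\rceil.$$
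For $U$ uniform on $(0,1)$, place thresholds at the points $h(2j\pm U)$, $j\in\mathbb Z$. Each cell of the grid $h\mathbb Z$ contains one threshold, uniformly distributed in that cell. Let $[t]_U$ be the lower end of the cell of $t$ if $t$ is below the threshold, and the upper end otherwise. Then $[0]_U=0$ and $E[t]_U=t$.

The error $\psi_U(t)=[t]_U-t$ is bounded by $h$, has period $2h$, and is odd almost everywhere. Its primitive $\Psi_U(t)=\int_0^t\psi_U$ satisfies
$$E\Psi_U(t)=0,\qquad|\Psi_U(t)|\le\min\{h|t|,h^2/2\}. \tag{6}$$

Each coordinate $i$ has its own $U_i$ and a counter, initially zero. Starting from $x^1=0$, perform for $k=1,\dots,N$ the step
$$\boxed{y_i^k=[x_i^k]_{U_i},\qquad x^{k+1}=x^k-\eta a^k,\qquad a^k=\pm A_{l(k)}.} \tag{7}$$
Here $l(k)$ is the constraint returned at $y^k$, and $l(k)=0$ if none is returned. The sign is that of a subgradient of $\phi_{l(k)}$ at $A_{l(k)}^Ty^k$, with zero counted as positive.

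If $[x_i^{k+1}]_{U_i}\ne[x_i^k]_{U_i}$, we say that coordinate $i$ *crosses*, and add the weight
$$c_i^k=\min\{1,\sqrt\Lambda\,(|a_i^k|+s^{-1/2})\}$$
to its counter. When the counter reaches or exceeds one, we reset it and draw a new $U_i$. The answer is the point with the least value of $f$ among the $y^k$ with $l(k)=0$.

**Theorem 2.** *For every problem (1), (2) and every violation oracle, with probability at least $1-\sigma$ method (7) finds an $\varepsilon$-solution using*
$$O\left(\frac{\sqrt{s\Lambda}+\Lambda}{\varepsilon^2}\right)$$
*coordinate changes.*

**Proof.** Draw in advance the successive values $U_{i,1},U_{i,2},\dots$ for every coordinate. First fix an arbitrary sequence $a^1,\dots,a^N$ of vectors $\pm A_l$. The trajectory $x^k$ is then deterministic. Let $W$ be the total weight of all crossings.

Consider one coordinate. For a fresh $U$, a crossing at step $k$ has probability at most $\eta|a_i^k|/h$. Its expected weight is therefore at most $\pi_k=c_i^k\sqrt\Lambda|a_i^k|$.

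Start at some step with a fresh $U$ and a zero counter. Let $p$ be the sum of the $\pi_k$ over all remaining steps. Run until the next reset or the end. Let $X\le2$ be the weight collected, and let $Y$ be the sum of the $\pi_k$ over the steps used. We claim that
$$Ee^{X/2-12Y}\le1. \tag{8}$$

Suppose $p\ge1/8$. The event $Y<1/8$ requires a reset within the longest initial run of steps whose $\pi_k$ sum to less than $1/8$. By Markov's inequality this has probability at most $1/8$. The left side of (8) is thus at most $e(1/8+e^{-3/2})<1$.

Suppose $p<1/8$. Then $EX\le p$, and $Y=p$ except with probability at most $p$. Since $e^{X/2}\le1+X$, the left side of (8) is at most $ep+(1+p)e^{-12p}\le ep+e^{-11p}\le1$.

By (8) and backward induction on the starting step, the total weight $W_i$ of this coordinate satisfies $Ee^{W_i/2}\le\exp(12\sum_k\pi_k)$. The coordinates are independent, and (2) gives $\sum_ic_i^k\sqrt\Lambda|a_i^k|\le2\Lambda$. Hence $Ee^{W/2}\le e^{24N\Lambda}$.

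By Markov's inequality, and by Hoeffding's inequality with (6), each of the bounds
$$W\le50N\Lambda,\qquad-\sum_i\Psi_{U_{i,1}}(x_i^{N+1})\le\eta\sqrt{2N}\,\|x^{N+1}\|_2 \tag{9}$$
fails with probability at most $e^{-N\Lambda}$. There are at most $(2m+2)^N$ sequences. With probability at least $1-\sigma$, (9) therefore holds for all of them, including the one that the method produces.

Write $\Delta=-\eta a_i^k$. With the value of $U$ in force at step $k$,
$$-\Delta\psi_U(x_i^k)=\Psi_U(x_i^k)-\Psi_U(x_i^{k+1})+\int_{x_i^k}^{x_i^{k+1}}\bigl(\psi_U(t)-\psi_U(x_i^k)\bigr)dt.$$
Without a crossing, the integral equals $-\Delta^2/2$. With a crossing, it is at most $2h|\Delta|\le2h^2c_i^k+\Delta^2$.

Sum over $k$ and $i$. The terms with $\Psi$ telescope, with an error of at most $h^2$ per reset by (6). Replacing the last value of $U_i$ by $U_{i,1}$ costs at most another $h^2$ for each coordinate that was reset. There are at most $W$ resets. With $\varrho=\|x^{N+1}\|_2$, we obtain
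$$\eta\sum_k\langle a^k,y^k-x^k\rangle\le\eta\sqrt{2N}\varrho+4h^2W+N\eta^2\le\eta\sqrt{2N}\varrho+201N\eta^2.$$
The usual expansion of $\|x^{k+1}-x_*\|_2^2$ gives
$$\eta\sum_k\langle a^k,x^k-x_*\rangle\le\varrho-\varrho^2/2+N\eta^2/2.$$
Adding these inequalities and maximizing over $\varrho$, we find
$$\eta\sum_k\langle a^k,y^k-x_*\rangle\le1+204N\eta^2\le\eta\varepsilon N.$$

If $y^k$ is not an $\varepsilon$-solution, then convexity and the Lipschitz bound on $\phi_{l(k)}$ give $\langle a^k,y^k-x_*\rangle>\varepsilon$. So some $y^k$ is an $\varepsilon$-solution, and then so is the answer.

A coordinate of $y$ changes only at a crossing. Every crossing has weight at least $\min\{1,\sqrt{\Lambda/s}\}$, so (9) bounds their number by $50N\max\{\Lambda,\sqrt{s\Lambda}\}$. Returning to the best point at most doubles the cost. □

## 4. A faster method for the maximum oracle

By Theorem 1(b), the dependence on $\varepsilon$ in Theorem 2 cannot be improved for a violation oracle. For a maximum oracle it can.

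**Theorem 3.** *Let $f$ and all $g_l$ in (1), (2) be affine, and let $L=\lceil C\ln(m/(\varepsilon\sigma))\rceil$, where $C$ is a sufficiently large absolute constant. There is a method with a maximum oracle that, with probability at least $1-\sigma$, finds an $\varepsilon$-solution using*
$$O\left(L^{10}\frac{\sqrt n}\varepsilon+\frac{L^{23}}{\varepsilon^{10}}\right)$$
*coordinate changes.*

The method follows a trajectory of logarithmic Euclidean length and replaces its small dense steps by rare, much larger jumps of single coordinates. A jump can sharply increase a constraint that has a large coefficient in that coordinate. We first show that this becomes unlikely once a random background of similar jumps has been added to the point.

An *atom* is one of the vectors $\pm e_i$. It is *$d$-heavy* for a vector $a$ if $|a_i|>1/d$, and *light* otherwise. A Poisson sample with intensity $\nu$ contains each atom $u$ with an independent Poisson multiplicity of mean $\nu(u)$. We denote a sample and the sum of its atoms by the same letter.

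We use three standard facts.

**(P1)** Let $X$ be a sum of variables each of which, given the preceding ones, is Poisson or takes values in $[0,1]$. If the conditional means always sum to at most $\mu$, then $P(X>2\mu+t)\le e^{-t}$. This follows from the conditional bound $Ee^Y\le e^{2EY}$ for each summand.

**(P2)** For a Poisson sample $\zeta$ and a function $|\chi|\le1$,
$$E\exp\Bigl(\sum_{u\in\zeta}\chi(u)-\int\chi\,d\nu\Bigr)\le\exp\int\chi^2d\nu.$$

**(P3)** The multivariate Mecke formula [5, Chapter 4] states that, for $\Phi\ge0$,
$$E\sum\Phi\bigl(u_1,\dots,u_D;\zeta\setminus\{u_1,\dots,u_D\}\bigr)=E\int\Phi(u_1,\dots,u_D;\zeta)\,d\nu^D.$$
The sum is over ordered tuples of distinct members of $\zeta$, with copies of an atom regarded as distinct.

**Lemma.** *Let $G$ be a maximum of $m+1$ affine functions with slopes of Euclidean norm at most one. Let $d,L$ be positive integers with $(m+1)e^{2-L}\le1/4$. Let $\zeta$ be a Poisson sample with $\nu(u)\le1/(2d^3)$ for every atom. Denote by $\mathcal E$ the event that $\zeta$ has at most $L$ atoms that are $d$-heavy for any one slope, and put*
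$$S(\zeta)=\{u:G(\zeta+u)>G(\zeta)+2L/d\}.$$
*Then*
$$P\bigl(\mathcal E\text{ and }\nu(S(\zeta))\ge6L^2d\bigr)\le2\cdot3^{-dL}.$$

**Proof.** Put $D=dL$. Call a tuple $(u_1,\dots,u_D)\in S(\zeta)^D$ *good* if:

1. every slope $a$ satisfies $\sum_j\min\{1,d|\langle a,u_j\rangle|\}\le L$;
2. for $k\ne j$, the atom $u_k$ is light for the first affine function attaining $G(\zeta+u_j)$.

By condition 1, a good tuple has at most $L$ heavy atoms for each slope. Its light atoms contribute at most $L/d$ in total absolute value.

Suppose that $\nu(S(\zeta))\ge6LD$, and draw the $u_j$ independently from the normalized restriction of $\nu$ to $S(\zeta)$. Every slope satisfies
$$E\bigl(d\langle a,u_j\rangle\bigr)^2\le\frac{d^2}{d^3\cdot6LD}=\frac1{6D^2}.$$
The sum in condition 1 thus has mean at most one, and by (P1) that condition fails with probability at most $1/4$. By Markov's inequality, condition 2 fails with probability at most $1/6$. The good tuples therefore have $\nu^D$-measure at least $(6LD)^D/2$.

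Now fix a multiset $\zeta'$. We count its decompositions $\zeta'=\zeta\cup Z$ in which $\zeta$ satisfies $\mathcal E$ and $Z$ forms a good tuple for $\zeta$. For a nonempty $Z'\subseteq Z$, apply conditions 1 and 2 to the function attaining $G(\zeta+u_j)$ for some $u_j\in Z'$. This gives
$$G(\zeta+Z')>G(\zeta)+2L/d-L/d=G(\zeta)+L/d.$$
Hence the first function attaining $G(\zeta+Z')$ has a slope $a$ with $\langle a,Z'\rangle>L/d$. So $Z'$ contains an atom heavy for $a$. The whole of $\zeta'$ contains at most $2L$ such atoms.

We can therefore recover $Z$ from $\zeta'$ in $D$ rounds. In each round we find the first maximal function at the sum of the remaining atoms and remove one of its at most $2L$ heavy atoms. Thus there are at most $(2L)^D$ decompositions.

If $P_0$ is the probability in the statement, (P3) now gives
$$P_0\,(6LD)^D/2\le D!\,(2L)^D\le(2LD)^D.\qquad\square$$

**Proof of Theorem 3.** We may assume $f(0)=0$, so $|f_*|\le1$. Fix a level $\tau$ and put
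$$F=\max\{f-\tau,g_1,\dots,g_m\}.$$
One oracle call finds a maximal affine piece of $F$. We construct a procedure that, with high probability, either finds $y$ with $F(y)\le\varepsilon$ or *rejects* the level. It rejects only levels $\tau<f_*$. Its parameters are
$$N=\left\lceil\frac{16L^2}{\varepsilon^2}\right\rceil,\quad\alpha=\frac LN,\quad\delta=\frac\varepsilon{12L^3N},\quad B=\frac{96L^3\alpha}\delta=\frac{1152L^7}\varepsilon,\quad\beta=\frac1{2BN^3}.$$
For large $C$ we have $\log_2N+1\le L$.

*The auxiliary trajectory.* Put $x^0=y^0=z^0=0$. Let $\ell^t$ be the piece returned at $y^t$, and let $a^t$ be its slope. For $t=1,\dots,N+1$, let $z^t$ be the point of least norm satisfying $\ell^k(z)\le0$ for all $k<t$. Reject if it does not exist or has norm greater than one. This cannot happen if $\tau\ge f_*$, because then $F(x_*)\le0$. For $t\le N$ put
$$\Delta^t=\alpha(z^t-x^{t-1}),\qquad x^t=x^{t-1}+\Delta^t.$$
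The $z^t$ are projections of zero onto decreasing convex sets, so
$$\|z^t-z^k\|_2^2\le\|z^t\|_2^2-\|z^k\|_2^2\quad(k\le t). \tag{10}$$
Since $\ell^t(z^t)\le\|z^{t+1}-z^t\|_2$, a run without rejection satisfies
$$\sum_{t=1}^N\max\{\ell^t(z^t),0\}\le\sqrt N. \tag{11}$$

Let $d_r$ be the largest power of two dividing $r$, and put $I_t=\{r\ge1:r\le t<r+d_r\}$. The intervals $(r-d_r,r]$ with $r\in I_t$ partition $(0,t]$ and have different lengths. Among all $r\le N$, intervals of the same length are disjoint. In particular, $|I_t|\le L$ and $\sum_rd_r\le NL$.

Define coordinatewise
$$\mu^t=\max_{k\le t}|z^k|,\qquad w^r=\min\{\mu^r,\beta\}-\min\{\mu^{r-d_r},\beta\}.$$
Then $|\Delta^t|\le2\alpha\mu^t$. For each length $d$, (10) shows that the coordinatewise maximum of $|z^r-z^{r-d}|$ over $d_r=d$ has norm at most one. Summing over the at most $L$ lengths gives the first of the following bounds, and the second follows from it by telescoping:
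$$\|\mu^t\|_2\le L,\qquad\sum_r\|w^r\|_1\le L^2\sqrt n. \tag{12}$$

*The query points.* At step $t$, draw a background Poisson sample $\zeta^t$ with intensity $\nu_t(\pm e_i)=Bw_i^t$, and put $H_t=2Ld_t\delta$. Note that $\nu_t(u)\le1/(2N^3)$.

An *attempt* draws a vector $\widehat\Delta$ as follows, with all choices independent.

- If $\mu_i^t>\beta$, round $\Delta_i^t$ without bias to a neighbouring multiple of $\delta$.
- If $0<\mu_i^t\le\beta$, then for each $r\in I_t$ draw a Poisson number of copies of $u=\operatorname{sign}(\Delta_i^t)e_i$, with mean $|\Delta_i^t|w_i^r/(d_r\delta\mu_i^t)$. Each copy contributes $d_r\delta u$. We say that these atoms have *type* $r$.

The other coordinates of $\widehat\Delta$ are zero. Then $E\widehat\Delta=\Delta^t$, and the intensity $\theta_r$ of atoms of type $r$ satisfies
$$\theta_r\le\frac{\nu_r}{48L^3d_r}. \tag{13}$$

Put $\xi=\widehat\Delta-\Delta^t$. Query the point $y^{t-1}+H_t\zeta^t+\widehat\Delta$, and let $a$ be the returned slope. Accept the attempt by the rule
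$$\boxed{y^t=y^{t-1}+H_t\zeta^t+\widehat\Delta\qquad\text{if }\langle a,\xi\rangle\le5L^2\delta.} \tag{14}$$
Otherwise make a new attempt with the same $\zeta^t$. The procedure fails after $L$ unsuccessful attempts at one step. We write $\xi^t$ for the accepted $\xi$.

*Bounds on the noise.* For an atom of type $r$, "heavy" means $d_r$-heavy. For any attempt and any slope $a$ of $F$, write
$$\langle a,\xi\rangle=\sum_{\text{heavy atoms }u}d_r\delta\langle a,u\rangle+\rho_a. \tag{15}$$
By (13),
$$V_a:=\sum_{r\in I_t}\int d_r^2\langle a,u\rangle^2d\theta_r\le1/48.$$
The expected number of heavy atoms is at most $V_a$, and their mean contribution is at most $\delta V_a$ in absolute value. Apply (P2) to the light atoms and Hoeffding's lemma to the rounded coordinates. This gives $E\exp(\pm\rho_a/\delta)\le e^{2V_a+1/8}\le e$.

Type $r$ occurs in at most $d_rL$ attempts. By (13), the conditional means of the numbers of its heavy atoms sum to at most one. Also, $\nu_r$ is symmetric and $\int d_r^2\langle a,u\rangle^2d\nu_r\le1$. Hence, by (P1) and (P2), each of the following statements fails with probability $O(e^{-L})$ for a given slope and a given attempt or index $r$:

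- (A) the attempt has at most $L$ heavy atoms, and $|\rho_a|\le L\delta$;
- (B) all attempts together contain at most $L$ heavy atoms of type $r$;
- (C) $\zeta^r$ contains at most $L$ atoms that are $d_r$-heavy, and $|\langle a,\zeta^r\rangle|\le L$.

For (A), the bound holds conditionally on everything preceding the attempt.

*Attempts are accepted.* Put $v^t=y^{t-1}+H_t\zeta^t+\Delta^t$, so that an attempt queries $v^t+\xi$. For $r\in I_t$ let
$$S_{r,t}=\{u:F(v^t+H_ru)>F(v^t)+4L^2\delta\}.$$
We claim that, except with probability $O(mNLe^{-L})$,
$$\nu_r(S_{r,t})<6L^2d_r\qquad\text{for all steps }t\text{ and all }r\in I_t. \tag{16}$$

Assign independent random seeds in advance to all backgrounds and attempts. Fix $r$ and all seeds except that of $\zeta^r$. This fixes the history before step $r$, and hence $\nu_r$.

For $r\le t<r+d_r$, the vector $c=v^t-H_r\zeta^r$ is determined by the numbers of the accepted attempts and the indices of the accepted pieces at steps $r,\dots,t-1$. Over all these $t$, it therefore belongs to a list of at most $((m+1)L)^{d_r}$ vectors. This list does not depend on $\zeta^r$.

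For each $c$ in the list, apply the Lemma with $d=d_r$ to $G(\zeta)=F(c+H_r\zeta)/H_r$. These functions have the same slopes, so they share the event $\mathcal E$, which is implied by (C). The union bound contributes at most $2((m+1)L3^{-L})^{d_r}$. Summing over $r$ proves the claim.

Whether the inequalities (16) hold at step $t$ is determined before its attempts. Suppose that they hold. By (13), the probability that an attempt contains an atom of some type $r$ lying in $S_{r,t}$ is at most $1/8$. The probability that it contains an atom heavy for a fixed piece attaining $F(v^t)$ is at most $1/48$. With probability at least $1/2$, neither event occurs and (A) holds for all slopes.

In that case $F(v^t+\xi)\ge F(v^t)-L\delta$. Moreover, by (15), every piece $\ell$ with slope $a$ satisfies
$$\ell(v^t+2\xi)=\ell(v^t)+\frac1L\sum_{\text{heavy atoms }u}\bigl(\ell(v^t+H_ru)-\ell(v^t)\bigr)+2\rho_a.$$
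There are at most $L$ heavy atoms, so the first two terms form a convex combination of $\ell(v^t)$ and the values $\ell(v^t+H_ru)$. Consequently,
$$F(v^t+2\xi)\le F(v^t)+4L^2\delta+2L\delta.$$
The returned slope is a subgradient of $F$ at $v^t+\xi$, and therefore
$$\langle a,\xi\rangle\le F(v^t+2\xi)-F(v^t+\xi)\le5L^2\delta.$$
So the attempt is accepted. It follows that, except with probability $O(mNL2^{-L})$, no step fails and (A)–(C) hold throughout.

*Accuracy.* We have $y^t-x^t=\sum_{k\le t}(H_k\zeta^k+\xi^k)$. By (A)–(C) and $\sum_rd_r\le NL$, every slope satisfies
$$|\langle a,y^t-x^t\rangle|\le(2L^3+L^2+L)N\delta\le\varepsilon/4.$$
Apply the affine function $\ell^t$ to the identity
$$y^t=(1-\alpha)y^{t-1}+\alpha z^t+\alpha(y^{t-1}-x^{t-1})+H_t\zeta^t+\xi^t.$$
Since $\ell^t(y^t)=F(y^t)$ and $\ell^t\le F$, (C) and (14) give
$$F(y^t)\le(1-\alpha)F(y^{t-1})+\alpha\ell^t(z^t)+\alpha\varepsilon/4+(2d_t+5)L^2\delta.$$
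If the level is not rejected, then $F(0)=\ell^0(0)\le\|z^1\|_2\le1$. Unrolling the recursion and using (11), we obtain
$$F(y^N)\le e^{-L}+\alpha\sqrt N+\varepsilon/4+3L^3N\delta\le\varepsilon.$$

*Cost.* By (12) and (13), the conditional means of the numbers of atoms in all backgrounds and attempts sum to $O(BL^2\sqrt n)=O(L^9\sqrt n/\varepsilon)$.

A rounded coordinate is nonzero with probability at most $2\alpha\mu_i^t/\delta$, and $\sum_{i:\mu_i^t>\beta}\mu_i^t\le L^2/\beta$. Over at most $NL$ attempts, these probabilities sum to $O(N^4B^2)=O(L^{22}\varepsilon^{-10})$.

By (P1), the actual counts obey the same bounds, up to constants, except with probability $O(e^{-L})$. Undoing unsuccessful attempts and returning to zero multiply the cost by a constant.

*The choice of level.* Consider the levels in $\varepsilon\mathbb Z\cap[-2,2]$. The highest is never rejected. If the lowest is not rejected, its point is an $\varepsilon$-solution.

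Otherwise, $O(L)$ runs of bisection find a rejected level $\tau<f_*$ such that $\tau+\varepsilon$ is not rejected. The point found at the latter level is a $2\varepsilon$-solution. Returning to it costs no more than the run that found it. It remains to replace $\varepsilon$ by $\varepsilon/2$. For large $C$, the total failure probability is at most $\sigma$. □

## 5. Concluding remarks

Remarks 1 and 2 combine the bounds. Remarks 3–5 relate them to earlier results.

**Remark 1.** Let $100\le s\le n$, $n\ge2\varepsilon^{-2}\ln(16n)$ and $3n\le m\le n^{O(1)}$. Theorem 1 with $q=1$ and Theorems 2, 3 give the following numbers of changes for linear programs. The success probability is constant, and powers of $\ln n$ are omitted.

| Oracle | Additional assumption | Bound from [2] | Optimal order |
|---|---|---|---|
| violation | none | $s/\varepsilon^2$ | $\sqrt s/\varepsilon^2$ |
| maximum | $n\ge s\varepsilon^{-2}$ | $s/\varepsilon^2$ | $\sqrt s/\varepsilon^2$ |
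| maximum | $\varepsilon^{-18}\le n\le s\varepsilon^{-2}$ | $s/\varepsilon^2$ | $\sqrt n/\varepsilon$ |

In the last two rows, finding an $\varepsilon$-solution costs, in the worst case, about as much as writing one down. For the maximum oracle and $n<\min\{s\varepsilon^{-2},\varepsilon^{-18}\}$, our bounds need not match. We do not know whether the term $\varepsilon^{-10}$ in Theorem 3 can be replaced by $\varepsilon^{-2}$.

**Remark 2.** The factor $\sqrt{\ln m}$ in Theorem 2 is necessary up to $\sqrt{\ln n}$. This follows by taking $q$ of order $\ln m/\ln n$ in Theorem 1, as long as its assumptions hold. At $q=\lfloor s/100\rfloor$, the lower bound becomes $\Omega(s/\varepsilon^2)$. It holds for the violation oracle when $n\gtrsim s\varepsilon^{-2}\ln n$, and part (a) gives the same order for every oracle in this range. Thus, with exponentially many constraints, the count in [2] is optimal there even among randomized methods.

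**Remark 3.** In the setting of Example 1 of [2], with at most $s_n$ nonzero entries per row, method (7) takes
$$O\bigl(\varepsilon^{-2}\bigl[s_n+(\sqrt{s_n\Lambda}+\Lambda)s_m\log m\bigr]\bigr)$$
operations after preprocessing. Sign constraints are then satisfied up to $\varepsilon$. No running-time claim is made for Theorem 3.

Primal-dual sampling methods for matrix games [6, 7] read rows and columns directly and do not evaluate a constraint oracle at their iterates. For row- and column-sparse matrices they take $\widetilde O(\max\{s_n,s_m\}\varepsilon^{-2})$ operations [7, Table 2]. They lie outside our model.

Among black-box methods, random coordinate subgradient descent uses $O(n/\varepsilon^2)$ changes [8, Section 6.4]. Sparsified mirror descent [9] assumes an $\ell_1$ bound on the solution. The lower bounds of [10] for compressed communication and of [11] for exact function values restrict the information that the method receives. Here it receives whole constraints, and only the motion of the query point is charged.

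**Remark 4.** Several ingredients are known. Persistent random thresholds reduce the number of switches in the lazy algorithm of Kalai and Vempala [12]. The union bounds over oracle answers are description-length arguments, as in [13]. Querying an averaged trajectory follows Nesterov and Shikhman [14] and Cutkosky [15]. Projection onto accumulated cuts is the device of Haugazeau's method and of level methods [16]. The first bound in (12) is the Rademacher–Menshov argument. What is added here is the redrawing rule of Section 3 and the random background with the acceptance test of Section 4.

**Remark 5.** As in [2], none of the estimates involves the size of a dual solution. The method of Section 4 also yields multipliers. At a rejected level $\tau$, the minimax theorem gives a convex combination of the collected pieces that is positive on the unit ball. Evaluating it at $x_*$ shows that the objective has positive weight. Dividing by this weight gives $\lambda\ge0$ with
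$$\min_{\|x\|_2\le1}\Bigl\{f(x)+\sum_l\lambda_lg_l(x)\Bigr\}>\tau.$$
For the final rejected level, the duality gap relative to this ball is therefore at most $\varepsilon$. If no level is rejected, one can take $\lambda=0$.
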